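# Beating the Adaptive Bandit with One Exponential Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Abernethy and Rakhlin that turns a local-norm regret bound into a high-probability guarantee for bandit linear optimization. The original argument controls three martingales separately, one of them through a peeled form of Freedman's inequality. We add the random terms first and bound a single exponential moment of the regret. The only tools are the bound $e^z\le 1+z+z^2$ on $[-1,1]$ and Markov's inequality. We recover the theorem with its hypotheses, algorithm and constants unchanged. The same calculation allows any bias parameter, covers every confidence level, and has no $\log\log T$ term.

## 1 Introduction

A bandit algorithm can have small expected regret and still perform badly on many of its runs. The classical remedy, due to Auer et al. [2], is to bias the loss estimates in favor of poorly explored decisions. Abernethy and Rakhlin [1] made this into a recipe for convex decision sets. Their Theorem 4.1 gives $\tilde O(\sqrt T)$ regret with high probability against an adaptive adversary, provided that the black-box, the sampling scheme and the bias meet seven conditions. Our aim is to simplify its proof.

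Three quantities fluctuate in such an analysis: the loss of the sampled point, the estimated loss, and the squared local norm of the estimate. Earlier arguments can be compared by (a) which algorithms they cover, (b) which of these quantities they treat separately, and (c) which concentration results they need.

- Abernethy and Rakhlin [1] treat all three separately. They use the Hoeffding–Azuma inequality twice, together with an inequality of Bartlett et al. [3] that comes from applying Freedman's inequality over a grid of variance levels. They then linearize the resulting square root and take a union bound.
- Beygelzimer et al. [4, Theorem 1] prove a Freedman-type inequality that is already linear in the variance. Substituting it into [1] gives the simplest proof of the general theorem that we can assemble from the literature. The grid and the linearization disappear, but the three tail bounds and the union bound remain.
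- Bubeck and Cesa-Bianchi [5, Chapter 3] and Neu [9] give elementary exponential-moment arguments for particular estimators on the simplex.
- Lee et al. [7], Zimmert and Lattimore [10] and Mayo [8] obtain stronger results for general bodies or for the ball, using different algorithms. Lee et al. combine the first two quantities into one martingale, to which they apply a strengthened Freedman inequality.
- Ene and Nguyen [6] analyze stochastic mirror descent with sub-Gaussian gradient noise. They place the linear noise term and the squared noise norm in the same exponent. Although their setting has no bandit feedback, their method is the closest to ours.
- Here we treat all three quantities together, for the full class of algorithms in [1]. We invoke no martingale tail inequality and take no union bound.

The quadratic bound on the exponential is standard, as is cancelling its second-order term against a bias [2, 4, 5]. Our contribution is to observe that one such step, applied to the right uncentered variable, proves the entire theorem.

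Sections 2 and 3 fix the setting. Section 4 states the results, and Section 5 works through an example. The proofs are in Section 6, which does not depend on Section 5.

## 2 Full-Information Algorithms

Let $p,q$ be dual exponents, with unit balls $B_p,B_q\subset\mathbb R^n$, and let $\mathcal K\subseteq B_q$ be closed and convex. As in [1], the regularizer $\mathcal R$ is normalized to have minimum value $0$ on $\mathcal K$. Logarithms are natural.

A *black-box* with learning rate $\eta>0$ outputs $\mathbf x_t\in\mathcal K$ and then receives a vector $\mathbf h_t$. The dual local norm at time $t$ is given by $\|\mathbf h\|_t^{*2}=\mathbf h^\top\nabla^2\mathcal R(\mathbf x_t)^{-1}\mathbf h$. The theorem concerns black-boxes with a guarantee of the form

$$\sum_{t=1}^T\mathbf h_t^\top(\mathbf x_t-\mathbf u)\le \eta^{-1}\mathcal R(\mathbf u)+c_1\eta\sum_{t=1}^T\|\mathbf h_t\|_t^{*2}.\tag{1}$$

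This guarantee may carry a side condition on the inputs. For a self-concordant barrier, the condition in [1] is $\eta\|\mathbf h_t\|_t^*\le\frac12$.

## 3 Bandit Feedback

In round $t$ the adversary picks $\mathbf f_t\in B_p$, possibly depending on all earlier rounds. The player draws $\mathbf y_t\in\mathcal K$ and sees only $\mathbf f_t^\top\mathbf y_t$. We write $\mathbb E_t$ for expectation conditional on everything that precedes this draw, including $\mathbf f_t$ and $\mathbf x_t$. The regret against $\mathbf u\in\mathcal K$ is

$$R_T(\mathbf u)=\sum_{t=1}^T\mathbf f_t^\top(\mathbf y_t-\mathbf u).$$

By Hölder's inequality, $|\mathbf f_t^\top\mathbf w|\le1$ for $\mathbf w\in\mathcal K$. In particular, $R_T(\mathbf u)\le 2T$.

## 4 High Probability Bounds

The template of [1] has a bias parameter $\alpha>0$. In round $t$, given $\mathbf x_t$, the player

- draws $\mathbf y_t\in\mathcal K$ and observes its loss;
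- forms an estimate $\tilde{\mathbf f}_t$ with $\mathbb E_t\tilde{\mathbf f}_t=\mathbf f_t$;
- chooses an affine function $g_t(\mathbf w)=\tilde{\mathbf g}_t^\top\mathbf w+\mu_t$;
- passes $\mathbf h_t=\tilde{\mathbf f}_t-\alpha\tilde{\mathbf g}_t$ to the black-box.

Fix $\mathbf u\in\mathcal K$. The hypotheses are that, for constants $c_1,\dots,c_6\ge0$, the following hold almost surely for all $t\le T$.

- **(A)** The black-box guarantees (1), subject to its side condition.
- **(B)** $\|\mathbb E_t\mathbf y_t-\mathbf x_t\|_q\le c_2\sqrt{n/T}$.
- **(C)** $|\tilde{\mathbf f}_t^\top\mathbf w|\le c_3\sqrt{nT}$ for all $\mathbf w\in\mathcal K$.
- **(D)** $\mathbb E_t\big[(\tilde{\mathbf f}_t^\top(\mathbf x_t-\mathbf w))^2\big]\le g_t(\mathbf w)$ for all $\mathbf w\in\mathcal K$, and $g_t(\mathbf x_t)\le c_4n$.
- **(E)** $\|\mathbf h_t\|_t^{*2}\le c_5\sqrt T$.
- **(F)** $\mathbb E_t\|\mathbf h_t\|_t^{*2}\le c_6$.
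- **(G)** The vectors $\mathbf h_t$ satisfy the side condition in (A).

We abbreviate

$$s=1+c_1c_5\eta\sqrt T,\qquad b=2c_3\sqrt{nT},\qquad M=\eta^{-1}\mathcal R(\mathbf u)+c_4\alpha nT+c_2\sqrt{nT}+c_1c_6\eta T.$$

**Theorem 4.1.** *Let $\alpha,\eta>0$ and assume (A)–(G). For every $\ell>0$, with probability at least $1-e^{-\ell}$,*

$$R_T(\mathbf u)\le M+s\sqrt{8T\ell}+\Big(b+\frac2\alpha\Big)\ell.\tag{2}$$

A particular choice of $\alpha$ and $\ell$ gives the original statement.

**Theorem 4.2** (Abernethy and Rakhlin [1, Theorem 4.1]). *Let $T\ge2$ and $\delta,\delta',\delta''\in(0,1)$. Put $L=\log(2\log(T)/\delta')$ and $\alpha=\sqrt{L/(nT)}$, and assume (A)–(G). With probability at least $1-(\delta+\delta'+\delta'')$,*

$$R_T(\mathbf u)\le\eta^{-1}\mathcal R(\mathbf u)+\eta TA_1+\sqrt T A_2,$$

*where*

$$A_1=c_1\Big(c_6+c_5\sqrt{8\log(1/\delta'')}\Big),\qquad A_2=\sqrt{8\log(1/\delta)}+c_2\sqrt n+(2c_3+c_4+2)\sqrt n\,L.$$

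**Remark 4.1.** In the technical report version of [1], an outer factor of $2$ is dropped in the first inequality of display (13). Our proof shows that the stated constants are nevertheless correct.

### 4.1 A Proof Sketch

Let $X_t=\tilde{\mathbf f}_t^\top(\mathbf x_t-\mathbf u)$. Because of the bias, the black-box inequality contains a negative term $-\alpha\mathbb E_tX_t^2$ for each round. The random terms in that round are $-X_t$ and a remainder of size at most $s$. Replacing the mean of their sum by its exponential moment at scale $\lambda$ costs at most $2\lambda(s^2+\mathbb E_tX_t^2)$. For $\lambda\le\alpha/2$, the negative term pays for the second part. Thus the sum of the conditional variances never has to be estimated.

## 5 An Application: The Simplex

Let $\mathcal K$ be the simplex, with $n\ge2$ and $\mathbf f_t\in[0,1]^n$. Given $\delta\in(0,1)$, put $\ell=\log(n/\delta)$ and $\alpha=\eta=\sqrt{\ell/(nT)}$. Assume $T\ge4n\ell$, so that $n\alpha\le\frac12$.

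- **Regularizer.** Use the entropy, so that the black-box is exponential weights, $\|\mathbf h\|_t^{*2}=\sum_i\mathbf x_t[i]\mathbf h[i]^2$, and $\mathcal R=\log n$ at the vertices.
- **Sampling.** Play the vertex $\mathbf e_I$, where $I$ has distribution $\mathbf p_t[i]=(1-n\alpha)\mathbf x_t[i]+\alpha$. Note that $\mathbf p_t[i]\ge\max\{\alpha,\mathbf x_t[i]/2\}$.
- **Estimate and bias.** Take $\tilde{\mathbf f}_t=\mathbf f_t[I]\mathbf e_I/\mathbf p_t[I]$ and $g_t(\mathbf w)=2+\sum_i\mathbf w[i]/\mathbf p_t[i]$.

We check the conditions.

- **(A), (G).** The standard bound for exponential weights is (1) with $c_1=1$, valid when $|\eta\mathbf h_t[i]|\le1$. This holds because $-1\le\mathbf h_t[i]\le1/\alpha$.
- **(B), (C).** We have $\|\mathbf p_t-\mathbf x_t\|_1\le2n\alpha$ and $\|\tilde{\mathbf f}_t\|_\infty\le1/\alpha$. So $c_2=2\sqrt\ell$ and $b=2/\alpha$.
- **(D).** The second moment is at most $\sum_i(\mathbf x_t[i]^2+\mathbf w[i]^2)/\mathbf p_t[i]\le g_t(\mathbf w)$, and $g_t(\mathbf x_t)\le2+2n$. So $c_4=3$.
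- **(E), (F).** Since $\mathbf h_t[i]^2\le\tilde{\mathbf f}_t[i]^2+1$, we have $\|\mathbf h_t\|_t^{*2}\le3/\mathbf p_t[I]$. So $c_5\sqrt T=3/\alpha$, $s=4$ and $c_6=3n$.

At a vertex, the three terms of (2) are at most $9$, $8$ and $4$ times $\sqrt{nT\ell}$. The regret is maximized at one of the $n$ vertices, so with probability at least $1-\delta$,

$$\max_{\mathbf u\in\mathcal K}R_T(\mathbf u)\le21\sqrt{nT\log(n/\delta)}.$$

Analyses specific to the simplex give this rate with better constants [4, 5, 9]. Here it follows from the general theorem, which in [1] gave $O(\sqrt{nT}\log(n\log T))$.

## 6 Proofs

For $|z|\le1$, the exponential series gives $e^z\le1+z+z^2\sum_{k\ge2}1/k!\le1+z+z^2$.

**Proof of Theorem 4.1.** Define

$$X_t=\tilde{\mathbf f}_t^\top(\mathbf x_t-\mathbf u),\qquad v_t=\mathbb E_tX_t^2,\qquad W_t=\big(\mathbf f_t^\top\mathbf y_t+c_1\eta\|\mathbf h_t\|_t^{*2}\big)-X_t.$$

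By (D),

$$\mathbf h_t^\top(\mathbf x_t-\mathbf u)=X_t+\alpha\big(g_t(\mathbf u)-g_t(\mathbf x_t)\big)\ge X_t+\alpha v_t-c_4\alpha n.$$

Substitute this into (1), which holds by (A) and (G), and add $R_T(\mathbf u)$ to both sides. Rearranging gives

$$R_T(\mathbf u)\le\eta^{-1}\mathcal R(\mathbf u)+c_4\alpha nT+\sum_{t=1}^T\big(W_t-\mathbf f_t^\top\mathbf u-\alpha v_t\big).\tag{3}$$

By unbiasedness, (B) and (F),

$$\mathbb E_tW_t-\mathbf f_t^\top\mathbf u=\mathbf f_t^\top(\mathbb E_t\mathbf y_t-\mathbf x_t)+c_1\eta\,\mathbb E_t\|\mathbf h_t\|_t^{*2}\le c_2\sqrt{n/T}+c_1c_6\eta=:m.$$

The bracket in the definition of $W_t$ has absolute value at most $s$ by (E), and $|X_t|\le b$ by (C). Hence

$$|W_t|\le s+b,\qquad\mathbb E_tW_t^2\le2s^2+2v_t.\tag{4}$$

So whenever $0<\lambda\le\min\{\alpha/2,\,1/(s+b)\}$,

$$\mathbb E_te^{\lambda W_t}\le1+\lambda\mathbb E_tW_t+\lambda^2\mathbb E_tW_t^2\le\exp\big(\lambda(\mathbf f_t^\top\mathbf u+\alpha v_t)+\lambda m+2\lambda^2s^2\big).$$

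Both $\mathbf f_t^\top\mathbf u$ and $v_t$ are determined before the draw in round $t$. Therefore the $t$-th summand $D_t$ in (3) satisfies $\mathbb E_te^{\lambda D_t}\le e^{\lambda m+2\lambda^2s^2}$. Exponentiating (3) and conditioning successively for $t=T,\dots,1$, we get

$$\mathbb E\,e^{\lambda R_T(\mathbf u)}\le\exp\big(\lambda M+2\lambda^2s^2T\big).$$

By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$R_T(\mathbf u)\le M+2\lambda s^2T+\ell/\lambda.$$

We may assume $\ell\le2T$, since otherwise (2) follows from $R_T(\mathbf u)\le2T$. Then the choice

$$1/\lambda=s\sqrt{2T/\ell}+b+2/\alpha$$

is admissible. It gives $2\lambda s^2T\le s\sqrt{2T\ell}$ and $\ell/\lambda=s\sqrt{2T\ell}+(b+2/\alpha)\ell$, which proves (2). $\square$

It remains to substitute the parameters of [1].

**Proof of Theorem 4.2.** We may assume $\delta+\delta'+\delta''<1$. Apply Theorem 4.1 with $e^{-\ell}=\delta+\delta'+\delta''$. Then $\ell$ is at most each of $\log(1/\delta)$, $\log(1/\delta'')$ and $L$. Consequently,

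$$s\sqrt{8T\ell}\le\sqrt{8T\log(1/\delta)}+\eta Tc_1c_5\sqrt{8\log(1/\delta'')},$$

$$c_4\alpha nT+(b+2/\alpha)\ell\le\sqrt{nT}\,\big(2c_3L+(c_4+2)\sqrt L\big).$$

If $L\ge1$, then $\sqrt L\le L$ and the claim follows from (2).

The case $L<1$ is degenerate. It forces $T\in\{2,3\}$ and $\delta'>\frac12$, hence $\delta<\frac12$. For both values of $T$ we then have $A_2\ge\sqrt{8\log2}+2\log(2\log T)>2\sqrt T$, so the claim follows from $R_T(\mathbf u)\le2T$. $\square$

**Remark 6.1.** Condition (E) was used only to obtain (4), and for a self-concordant barrier it can be dropped. In that case (G) gives $\|\mathbf h_t\|_t^{*2}\le1/(4\eta^2)$, so $\eta^2\,\mathbb E_t\|\mathbf h_t\|_t^{*4}\le c_6/4$ by (F). Hence (4), and with it Theorem 4.1, holds with $s^2=2+c_1^2c_6/2$ and $b=2c_3\sqrt{nT}+c_1/(4\eta)$.
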